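# Robust Cost Colorings from a Ranking of the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost coloring, each color class pays a monotone concave function of its total weight. Fukunaga, Halldórsson and Nagamochi showed that a constant-factor approximation can be chosen without knowing this function. We ask whether one has to know the weights, or only their order. We prove that every $n$-vertex graph with a ranking of its vertices has a single coloring that is $O(\sqrt{\log n})$-approximate for all monotone concave functions and all weights consistent with the ranking. On perfect graphs we find it in polynomial time. The bound is tight up to a constant factor on comparability graphs, even for randomized colorings and one fixed cost function. For interval graphs we prove a lower bound of $\Omega(\sqrt{\log n/\log\log n})$, and for proper interval graphs an upper bound of 3.

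## 1 Introduction

A schedule of jobs with fixed time windows is a coloring of an interval graph, with one color per machine. Fukunaga, Halldórsson and Nagamochi [6] studied the case where jobs have weights, and a machine carrying total weight $x$ is billed $f(x)$ for a monotone concave $f$. They found that $f$ need not be known: every weighted graph has one coloring within a factor of 4 of optimal for all such $f$. They compute it in polynomial time on interval graphs, and obtain a factor of 6 in polynomial time on perfect graphs.

Their algorithm does read the weights, which may be the less certain part of the input. A planner can know that one job uses more energy than another without knowing how much more. The bill may also depend on the loads, on their squares, or on some other increasing function of them. This suggests the following question.

> How robust can a coloring be if it is chosen from the graph and the *order* of the weights alone?

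With full knowledge of the weights the ratio is constant. With no knowledge it is $\Omega(\sqrt n)$, already on disjoint cliques (Section 4). A ranking appears to give little help, since it puts no bound on the ratio of any two weights.

**Our results** We call a coloring *ordinally $R$-robust* if it is $R$-approximate for every monotone concave cost function and every weighting consistent with the ranking. We show that the best ratio that can be guaranteed on $n$-vertex graphs is
$$\Theta(\sqrt{\log n}).$$
The upper bound holds for all graphs, and a deterministic polynomial-time algorithm attains it on perfect graphs. The lower bound holds on comparability graphs and uses no complexity assumption. It persists if the coloring may be random and the cost function is known to be $\min(1,x)$.

On interval graphs we determine the ratio up to a factor of $O(\sqrt{\log\log n})$. On graphs with no induced $K_{1,d+1}$, it is at most $d+1$.

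**Some specific cost functions** Since the guarantee covers all consistent weightings at once, it extends to several non-separable costs. The same coloring is $O(\sqrt{\log n})$-approximate when a class pays any of the following:

- a monotone sub-additive function of its total weight;
- its largest weight (*max coloring*), or the sum of its $s$ largest weights;
- the $\ell_r$-norm of its weights, for any $r\ge1$;
- the probability that at least one of its jobs shows up (*probabilistic coloring*), when jobs are independent and ranked by probability.

It also keeps its guarantee when any number of the lowest-ranked jobs are cancelled.

**Related work** The closest work is [6], from which we take the model and the idea of doubling the number of colors from round to round. Our bicriteria treatment of perfect graphs is modeled on [5, 6]. The reduction of concave costs to the functions $\min(x,W)$ is standard; see Goel and Estrin [7]. Muir and Toriello [13] give exact methods for interval graphs with known weights and costs.

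Algorithms that see only an order have been studied in scheduling [12], in matching and clustering [1], and in voting, where the ratio is called distortion [15]. The 4-approximation of Pemmaraju and Raman [14] for max coloring of perfect graphs is of this kind. We know of no earlier ordinal bound for concave cost coloring.

In universal set cover, elements are assigned to sets before the requested subset is known. Jia et al. [9] proved bounds of $\Omega(\sqrt m)$ and $O(\sqrt{m\log m})$ for $m$ elements; see also [4]. Our lower bound for interval graphs encodes an instance of this type with $m=\Theta(\log n/\log\log n)$. The tight lower bound needs a different construction.

Our upper bound uses approximately stable committees, whose existence was proved by Jiang, Munagala and Wang [10], building on [2]. Ebadian et al. [3] used stability earlier to obtain a square-root distortion bound in voting. In our application the voters are orders of magnitude of the number of uncolored vertices. The candidates are too many to list, so we add a search procedure that uses an oracle for their prices.

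**Organization of the paper** Section 2 presents the algorithm and its analysis, assuming a lemma on stability that is proved in Section 3. Section 4 contains the lower bounds and the result for graphs without large induced stars. Section 5 lists open questions.

### 1.1 Notation

Let $[t]=\{1,\dots,t\}$, with $[0]=\emptyset$, and let $\lg$ be the binary logarithm. A *ranked graph* is a graph $G$ on $V=[n]$. A weighting $w$ is *consistent* if $w_1\ge\dots\ge w_n\ge0$, and we write $w(S)=\sum_{v\in S}w_v$.

A coloring is a partition of $V$ into nonempty independent sets, its *classes*. A set $S$ is *$k$-colorable* if $\chi(G[S])\le k$. A *cost function* is always a nondecreasing map $f:\mathbf R_{\ge0}\to\mathbf R_{\ge0}$. We put
$$\mathrm{cost}(C;f,w)=\sum_{I\in C}f(w(I)),$$
and let $OPT(f,w)$ be the minimum over all colorings $C$. Thus $C$ is ordinally $R$-robust if $\mathrm{cost}(C;f,w)\le R\cdot OPT(f,w)$ for all concave $f$ and all consistent $w$.

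## 2 Ordinally Robust Colorings for Concave and Sub-Additive Costs

Without weights there is no single best $k$-colorable set. One set may miss no vertex of a short prefix of the ranking, while another misses only a few vertices of a long prefix. We record such information in a vector.

Assume $n\ge3$. Let $b=\lceil(\lg n)^{1/3}\rceil\ge2$, let $T$ be the least integer with $b^T>n$, and put
$$h=\lceil\lg T\rceil,\qquad \rho=\left\lceil\sqrt{T(h+1)}\right\rceil .$$
Then $T=O(\log n/\log\log n)$, $\rho=O(\sqrt{\log n})$, and $2^T\le2n$.

The numbers $a=0,\dots,T-1$ are called *scales*. A *profile* is a vector $p\in\{0,\dots,n\}^T$ indexed by the scales. A set $S$ *meets* $p$ if
$$|[p_a]\setminus S|\le b^a-1\quad\text{for every scale } a.$$
It *nearly meets* $p$ if this holds with $2(b^a-1)$ on the right. We write $p\vee q$ for the coordinatewise maximum, and $e_a$ for the unit vector of scale $a$.

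We give each profile an integer *price* $\kappa(p)\ge 0$ with the following properties.

- **(P1)** $\kappa(0)=0$, $\kappa(p\vee q)\le\kappa(p)+\kappa(q)$, and $\kappa(p)\le\kappa(q)$ whenever $p\le q$.
- **(P2)** If a $k$-colorable set meets $p$, then $\kappa(p)\le k$.
- **(P3)** Some $2\kappa(p)$-colorable set $U(p)$ nearly meets $p$.
- **(P4)** $\kappa(te_a)\le\kappa(te_{a'})$ whenever $a'<a$.

For an arbitrary graph, let $\kappa(p)$ be the least $k$ such that a $k$-colorable set meets $p$. All four properties are immediate.

For a perfect graph, we instead take $\kappa(p)=\lceil z\rceil$, where $z$ is the least value for which some $x\in[0,1]^V$ satisfies
$$\sum_{v\in K}x_v\le z\ \text{ for every clique }K,\qquad \sum_{v\le p_a}(1-x_v)\le b^a-1\ \text{ for every scale }a.$$
Sub-additivity follows by taking the coordinatewise maximum of two solutions. The rest of (P1), as well as (P2) and (P4), is immediate. For (P3), let $U(p)=\{v:x_v\ge1/2\}$. This set has clique number at most $2z$, and each vertex outside it has $1-x_v>1/2$.

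Maximum weight cliques and optimal colorings of perfect graphs can be found in polynomial time [8]. Hence $\kappa(p)$, the set $U(p)$ and an optimal coloring of it are computable in polynomial time by the ellipsoid method.

The algorithm relies on profiles that no cheap profile exceeds at many scales.

**Lemma 2.1.** *For every rational $B>0$ there is a profile $q$ with $\kappa(q)\le32B$ such that*
$$|\{a:p_a>q_a\}|\le 960\,T\,\kappa(p)/B\quad\text{for every profile }p.$$
*Given an oracle for $\kappa$, it can be found in deterministic polynomial time.*

We call such a profile *stable for budget $B$*. The lemma is proved in Section 3. The algorithm is as follows.

**RankColor**$(G)$

- For $i=0,1,\dots,\lceil\lg n\rceil$ (*level* $i$):
  1. Let $q^i$ be stable for budget $\rho2^i$, and let $Q_i=U(q^i)$.
  2. Color the uncolored vertices of $Q_i$ with at most $64\rho2^i$ new colors.
  3. For $a=T-1$ down to $0$ (*batch* $(i,a)$):
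     - Let $m_{i,a}$ be the largest $t\le n$ with $\kappa(te_a)\le2^i$, and let $F_{i,a}=U(m_{i,a}e_a)$.
     - Color the uncolored vertices $v\in F_{i,a}$ with $q^i_a<v\le m_{i,a}$, using at most $2^{i+1}$ new colors.

The stated numbers of colors suffice by (P3). At the last level, (P2) gives $m_{i,0}=n$. Since scale 0 allows no missing vertex, we then have $F_{i,0}=V$ and $[q^i_0]\subseteq Q_i$. This gives the following.

**Observation 2.1.** *RankColor outputs a proper coloring of all of $G$.*

**Theorem 2.1.** *On every ranked graph with $n\ge 3$ vertices, RankColor outputs an ordinally $O(\sqrt{\log n})$-robust coloring. On perfect graphs it runs in deterministic polynomial time.*

We first reduce robustness to a statement that involves neither weights nor costs.

**Lemma 2.2.** *Let $R\ge1$ and let $C$ be a coloring. Suppose that for every $k\ge1$ and every $k$-colorable set $S$, some union $S'$ of at most $Rk$ classes of $C$ satisfies*
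$$|[t]\setminus S'|\le R\,|[t]\setminus S|\quad\text{for all }t\in[n].\tag{2.1}$$
*Then $C$ is ordinally $R$-robust.*

*Proof.* Fix a consistent $w$ and a coloring $D$. We show that $\mathrm{cost}(C;f,w)\le R\cdot\mathrm{cost}(D;f,w)$ for every concave $f$. Since $w$ is a nonnegative combination of indicator vectors of prefixes, (2.1) implies $w(V\setminus S')\le R\,w(V\setminus S)$.

First let $f(x)=\min(x,W)$. Suppose that $k$ classes of $D$ have weight at least $W$, and let $S$ be their union. Take $S'$ from the hypothesis, or $S'=\emptyset$ if $k=0$. Then
$$\mathrm{cost}(C;f,w)\le RkW+w(V\setminus S')\le R\,(kW+w(V\setminus S))=R\cdot\mathrm{cost}(D;f,w).$$

Next let $f\equiv1$. Taking $S=V$ and $k=|D|$ forces $S'=V$, so $|C|\le R|D|$.

Finally let $f$ be any concave cost function. Let $0=x_0<x_1<\dots<x_r$ be the weights of the subsets of $V$. Let $s_j$ be the slope of the chord of $f$ over $[x_{j-1},x_j]$, and put $s_{r+1}=0$. At the points $x_0,\dots,x_r$,
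$$f(x)=f(0)+\sum_{j=1}^r(s_j-s_{j+1})\min(x,x_j).$$
All coefficients are nonnegative, so the claim follows from the first two cases. □

*Proof of Theorem 2.1:* The running time follows from Lemma 2.1 and the discussion of prices. We verify the hypothesis of Lemma 2.2.

Let $S$ be $k$-colorable, where we may assume $1\le k\le n$, and let $j=\lceil\lg k\rceil$. Let $p_a$ be the largest $t\le n$ with $|[t]\setminus S|\le b^a-1$. Then $p_0\le\dots\le p_{T-1}$. By (P2) we have $\kappa(p)\le k$, and therefore $p_a\le m_{j,a}$ for all $a$.

Call a level $i$ *low* if $i<j-h$, and *high* if $j-h\le i\le j$. Let $S'$ be the union of the classes created

1. for the sets $Q_0,\dots,Q_j$;
2. in all batches of low levels;
3. in those batches $(i,a)$ of high levels for which $p_a>q^i_a$.

There are at most $64\rho2^{j+1}\le256\rho k$ classes of the first kind, and at most $T2^{j-h+1}\le4k$ of the second. By stability, a high level $i$ contributes at most
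$$2^{i+1}\cdot\frac{960\,Tk}{\rho2^i}=\frac{1920\,Tk}{\rho}$$
classes of the third kind. There are at most $h+1$ high levels, and $T(h+1)\le\rho^2$. Thus $S'$ consists of at most $2180\rho k$ classes.

Now fix a scale $a$. For each high level $i$, let
$$E_i=([q^i_a]\setminus Q_i)\cup([m_{i,a}]\setminus F_{i,a}).$$
By (P3), $|E_i|\le4(b^a-1)$. We claim that every vertex $v\le p_a$ lying in none of the sets $E_i$ belongs to $S'$.

Such a vertex is colored by the end of level $j$. Indeed, if $v\le q^j_a$, then $v\in Q_j$. Otherwise $q^j_a<v\le p_a\le m_{j,a}$ and $v\in F_{j,a}$.

So the only case to consider is that $v$ is colored in a batch $(i,a')$ of a high level. Then $v\notin Q_i$, and as $v\notin E_i$, we get $v>q^i_a$. Suppose that $a'<a$. By (P4), $v\le m_{i,a'}\le m_{i,a}$, and so $v\in F_{i,a}$. But then $v$ would have been colored by the end of the earlier batch $(i,a)$. Hence $a'\ge a$, and
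$$q^i_{a'}<v\le p_a\le p_{a'}.$$
The classes of batch $(i,a')$ are therefore of the third kind, which proves the claim. We conclude that
$$|[p_a]\setminus S'|\le4(h+1)(b^a-1)\quad\text{for every scale }a.\tag{2.2}$$

Given $t\in[n]$, let $u=|[t]\setminus S|$, and let $a\in\{0,\dots,T\}$ be least with $u\le b^a-1$. By minimality, $b^a-1\le bu$. If $a<T$, then $t\le p_a$, and (2.2) gives $|[t]\setminus S'|\le4(h+1)bu$. If $a=T$, then $|[t]\setminus S'|\le n\le b^T-1\le bu$. Lemma 2.2 thus applies with
$$R=\max\{2180\rho,\ 4(h+1)b\}=O(\sqrt{\log n}).\qquad\square$$

**Remark:** The hypothesis of Lemma 2.2 is inherited by the restriction of $C$ to any prefix $[t]$. That restriction is therefore ordinally $R$-robust for the subgraph induced by $[t]$.

**Sub-additive and non-separable costs:** A cost function is *sub-additive* if $f(x+y)\le f(x)+f(y)$ for all $x,y$.

**Corollary 2.1.** *Let $C$ be ordinally $R$-robust. Let $\Phi(I)=\sum_r f_r(w^r(I))$ be a finite sum in which each $w^r$ is consistent. If all $f_r$ are concave cost functions, then $C$ minimizes $\sum_{I\in C}\Phi(I)$ within a factor of $R$. If they are sub-additive cost functions, it does so within a factor of $2R$.*

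*Proof.* In the concave case, compare $C$ with an optimal coloring for $\Phi$ term by term.

For the second case we use a concave majorant, as in [6, Lemma 2.3]. Given a sub-additive $f$, put $\hat f(0)=f(0)$ and $\hat f(x)=\inf_{y>0}f(y)(1+x/y)$ for $x>0$. This function is nondecreasing and concave. We have $f\le\hat f$, because $f(x)\le\lceil x/y\rceil f(y)$ for $x,y>0$. Taking $y=x$ shows $\hat f\le2f$. □

This covers the costs listed in the introduction. With $w_{n+1}=0$, the sum of the $s$ largest weights in $I$ equals
$$\sum_{t=1}^n(w_t-w_{t+1})\min(s,|I\cap[t]|).$$
The $\ell_r$-norm is $f(x)=x^{1/r}$ applied to the weights $(w_v)^r$. Probabilistic coloring with probabilities $\pi_v<1$ is $f(x)=1-e^{-x}$ applied to the weights $-\ln(1-\pi_v)$, and the case $\pi_v=1$ follows by continuity.

## 3 Finding Stable Profiles

Regard the scales as voters and the profiles as candidates with prices, where voter $a$ prefers a larger $a$-th coordinate. The existence statement in Lemma 2.1 is then a special case of [10, Theorem 1], which has better constants. To obtain an algorithm, we follow the outline of that proof: construct a lottery, take its quantiles, and iterate. Our addition is Lemma 3.2, a search that never computes the lottery.

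**Lemma 3.1.** *Let $A$ be a nonempty set of scales and let $B>0$. There are profiles $\tau$ and $r$ such that*

*(a) $|\{a\in A:p_a>\tau_a\}|\le16|A|\kappa(p)/B$ for every profile $p$;*

*(b) $\kappa(r)\le2B$ and $|\{a\in A:r_a<\tau_a\}|\le|A|/8$.*

*Proof.* We first find a random profile $q$ with $\mathbf E\,\kappa(q)\le B$ such that
$$\mathbf E\,|\{a\in A:p_a>q_a\}|\le|A|\kappa(p)/B\quad\text{for every }p.\tag{3.1}$$
The distributions with $\mathbf E\,\kappa(q)\le B$ form a nonempty polytope. By the minimax theorem, it suffices to satisfy (3.1) on average over any given distribution of $p$.

Let $\mu=\mathbf E\,\kappa(p)$. If $\mu=0$, let $q$ be the coordinatewise maximum of the support. Otherwise let $q$ be the coordinatewise maximum of $s=\lfloor B/\mu\rfloor$ independent copies of $p$, with $q=0$ if $s=0$. By (P1), $\mathbf E\,\kappa(q)\le B$. By symmetry, $\Pr[p_a>q_a]\le1/(s+1)\le\mu/B$ for each $a$. This establishes (3.1).

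Let $\tau_a$ be the least $t$ with $\Pr[q_a\le t]\ge1/16$. If $p_a>\tau_a$, then $\Pr[p_a>q_a]\ge1/16$, so (3.1) gives (a). Since $\Pr[q_a<\tau_a]<1/16$, we also have
$$\mathbf E\left[\frac{\kappa(q)}{2B}+\frac{8\,|\{a\in A:q_a<\tau_a\}|}{|A|}\right]\le1.$$
Any outcome $r$ at which the bracket is at most 1 satisfies (b). □

We now search for $\tau$ in all coordinates at once. Each failed guess gives advice on a set of coordinates, and more than three quarters of this advice is correct. We handle the errors as in the weighted majority algorithm [11].

**Lemma 3.2.** *Let $A$ be a nonempty set of scales and let $B>0$ be rational. In polynomial time, with $O(2^TT\log n)$ evaluations of $\kappa$, we can find a set $X\subseteq A$ and a profile $q$ such that $|X|\ge|A|/8$, $\kappa(q)\le2B$, and*
$$|\{a\in X:p_a>q_a\}|\le64|A|\kappa(p)/B\quad\text{for every profile }p.$$

*Proof.* For each $a\in A$ we keep a mass on every value $t\in\{0,\dots,n\}$, initially 1. At the start of a round, let $\theta_a$ be a median for scale $a$, so that each of $\{t\le\theta_a\}$ and $\{t\ge\theta_a\}$ carries at least half of the mass. Write $\theta|_Y$ for the profile that equals $\theta$ on $Y$ and is zero elsewhere. The round executes the first applicable step below, trying all subsets.

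1. If some $Y\subseteq\{a\in A:\theta_a<n\}$ has $|Y|>64|A|\,\kappa((\theta+1)|_Y)/B$, then for each $a\in Y$ halve the masses of all $t\le\theta_a$.
2. If some $X\subseteq A$ has $|X|\ge|A|/8$ and $\kappa(\theta|_X)\le2B$, then output $X$ and $q=\theta|_X$, and stop.
3. Otherwise put $Y=A$, and for each $a\in Y$ halve the masses of all $t\ge\theta_a$.

Suppose that the procedure stops. For any $p$, the set $Y=\{a\in A:p_a>\theta_a\}$ satisfies $(\theta+1)|_Y\le p$. As Step 1 did not apply, $|Y|\le64|A|\kappa(p)/B$. So the output is correct.

To bound the number of rounds, take $\tau$ and $r$ from Lemma 3.1. In Steps 1 and 3 the set $Y$ is nonempty. We claim that the mass of $\tau_a$ is halved for fewer than $|Y|/4$ scales $a$.

In Step 1, this is (a) applied to $p=(\theta+1)|_Y$. In Step 3, the mass of $\tau_a$ is halved only if $\tau_a\ge\theta_a$, which implies $r_a\ge\theta_a$ or $r_a<\tau_a$. Fewer than $|A|/8$ scales of $A$ have $r_a\ge\theta_a$, since otherwise they would form a set $X$ for Step 2. At most $|A|/8$ have $r_a<\tau_a$, by (b). This proves the claim.

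Let $\Pi$ be the product, over $a\in A$, of the fraction of the mass of scale $a$ that lies on $\tau_a$. For each $a\in Y$, the total mass drops to at most $3/4$ of its value. Hence every round that does not stop multiplies $\Pi$ by at least
$$(4/3)^{|Y|}\,2^{-|Y|/4}>1.1 .$$
Initially $\Pi=(n+1)^{-|A|}$, and always $\Pi\le1$. There are thus $O(T\log n)$ rounds, each with $O(2^T)=O(n)$ evaluations. □

*Proof of Lemma 2.1:* Let $A_0$ be the set of all scales. For $s=0,1,\dots$, as long as $A_s\ne\emptyset$, apply Lemma 3.2 to $A_s$ with budget $B_s=(15/16)^sB$. Call the output $X_s$ and $q^{(s)}$, and put $A_{s+1}=A_s\setminus X_s$. There are at most $T$ iterations, and $|A_s|\le(7/8)^sT$.

Let $q=\bigvee_s q^{(s)}$. Then $\kappa(q)\le\sum_s2B_s\le32B$. The sets $X_s$ partition the scales, so every $p$ satisfies
$$|\{a:p_a>q_a\}|\le\sum_s\frac{64|A_s|\kappa(p)}{B_s}\le\frac{64\,T\kappa(p)}{B}\sum_{s\ge0}\left(\frac{14}{15}\right)^s=\frac{960\,T\kappa(p)}{B}.\qquad\square$$

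## 4 Limitations and Special Classes of Graphs

Our two lower bounds on ordinal robustness use only the rent-or-buy function $f_1(x)=\min(1,x)$. Call a ranked graph *$R$-hard* if, for every probability distribution over its colorings, some consistent $w\ne0$ satisfies
$$\mathbf E\,\mathrm{cost}(C;f_1,w)\ge R\cdot OPT(f_1,w).$$
An $R$-hard graph has no ordinally $R'$-robust coloring with $R'<R$. Appending isolated vertices to the end of the ranking preserves hardness, since they can be given weight zero.

**Expansions** We first show how consistent weights can single out parts of a smaller graph. Let $H$ be a graph on $m\ge2$ vertices, partitioned into ordered *lists* $P_1,\dots,P_s$. A nonempty set $Z\subseteq V(H)$ is *admissible* if it meets each list in an initial segment, possibly empty.

For each $u\in P_c$, create a set $V_u$ of $m^c$ new vertices. Rank these vertices first by increasing $c$, then by the position of $u$ in $P_c$, and arbitrarily within $V_u$. A graph $G$ on these at most $m^{s+1}$ vertices is an *expansion* of $H$ if it satisfies two conditions.

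- **(E1)** Every edge of $G$ joins $V_u$ to $V_v$ for some edge $uv$ of $H$.
- **(E2)** There is a random choice of representatives $x_u$, each uniform in $V_u$, such that $x_ux_v$ is an edge of $G$ whenever $uv$ is an edge of $H$.

For a coloring $\gamma$ of $H$, let $\gamma(Z)$ be the set of colors that appear on $Z$.

**Lemma 4.1.** *Let $Z$ be a random admissible set. Suppose that every coloring $\gamma$ of $H$ satisfies*
$$\mathbf E\,\frac{|\gamma(Z)|}{\chi(H[Z])+1}\ge R.$$
*Then every expansion of $H$ is $R$-hard.*

*Proof.* Fix an admissible $Z$. For $u\in P_c$, give each vertex of $V_u$ weight $m^{-c}$ if $u\in Z$, and $m^{-c-1}$ otherwise. This weighting $w^Z$ is consistent. The set $V_u$ has weight 1 if $u\in Z$, and $1/m$ otherwise.

By (E1), the union of the sets $V_u$ with $u\in Z$ is $\chi(H[Z])$-colorable. The other vertices have total weight at most 1, and may be colored as singletons. Hence $OPT(f_1,w^Z)\le\chi(H[Z])+1$.

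Given a coloring $C$ of the expansion, let $\gamma(u)$ be the class that contains $x_u$. By (E2), this is a random proper coloring of $H$, and it does not depend on $Z$. For each class $I$,
$$\Pr[I\in\gamma(Z)]\le\min\Big(1,\sum_{u\in Z}\frac{|I\cap V_u|}{|V_u|}\Big)\le f_1(w^Z(I)).$$
So $\mathrm{cost}(C;f_1,w^Z)\ge\mathbf E_\gamma|\gamma(Z)|$.

It follows that, for random $Z$, every $C$ has expected approximation ratio at least $R$. The same then holds for a random $C$, and we may fix a value of $Z$ that attains at least the average. □

**Interval graphs**

**Theorem 4.1.** *For all sufficiently large $n$, some ranked interval graph on $n$ vertices is $\Omega(\sqrt{\log n/\log\log n})$-hard.*

*Proof.* Let $H$ consist of $r\ge2$ disjoint cliques of size $r$, with each vertex in a list of its own. Thus $m=s=r^2$.

Assign the segment $[g,g+1)$ to the $g$-th clique. For a vertex $u\in P_c$ of this clique, let $V_u$ be the partition of the segment into $m^c$ equal half-open intervals. The resulting interval graph satisfies (E1). For (E2), choose a uniform point in each segment and take the intervals that contain it.

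Let $Z$ contain one uniformly random vertex from each clique, chosen independently. Then $\chi(H[Z])=1$. A color used on $t$ vertices of $H$ occurs in $t\le r$ different cliques, so it appears on $Z$ with probability
$$1-(1-1/r)^t\ge1-e^{-t/r}\ge\frac{t}{2r}.$$
Summing over the colors gives $\mathbf E|\gamma(Z)|\ge r/2$. By Lemma 4.1, the expansion is $(r/4)$-hard. It has at most $r^{2(r^2+1)}$ vertices, and we take the largest $r$ for which this is at most $n$. □

**Remark:** Give $H$ itself weight 1 on $Z$ and 0 elsewhere. The same calculation shows that, without a ranking, no ratio below $\sqrt n/2$ is possible on this graph with $n=r^2$ vertices.

**Comparability graphs** In the last construction, $s$ lists give a ratio of order $\sqrt s$, while $\log n$ is of order $s\log s$. To match Theorem 2.1 we need a ratio of order $\sqrt{s\log s}$. We obtain it from longer lists, and from admissible sets with many different chromatic numbers.

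**Theorem 4.2.** *For all sufficiently large $n$, some ranked comparability graph on $n$ vertices is $\Omega(\sqrt{\log n})$-hard.*

Let $L\ge1$ and $N=L4^L$. For $t\in\{0,\dots,N-1\}$, define
$$\ell(t)=\lfloor t/4^L\rfloor\in\{0,\dots,L-1\},\qquad\lambda(t)=2^{L-\ell(t)}.$$
We call $\ell(t)$ the *tier* of $t$. Order the points of the grid $\{0,\dots,N-1\}^2$ by
$$(x,y)\prec(x',y')\iff x'-x\ge\lambda(y')\ \text{ and }\ y-y'\ge\lambda(x).$$
This relation is irreflexive. It is also transitive: if $(x,y)\prec(x',y')\prec(x'',y'')$, then $x''-x\ge x''-x'\ge\lambda(y'')$ and $y-y''\ge y-y'\ge\lambda(x)$.

Let $H$ be its comparability graph. Exchanging the two coordinates reverses the order, and so is an automorphism of $H$. The grid has $N$ horizontal and $N$ vertical *lines*. The tier $\ell(\Lambda)$ of a line $\Lambda$ is the tier of its fixed coordinate.

**Lemma 4.2.** *For every coloring $\gamma$ of $H$, a uniformly random line $\Lambda$ satisfies*
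$$\mathbf E\,\frac{|\gamma(\Lambda)|}{2^{\ell(\Lambda)}}\ge\frac{L2^L}{2}.$$

*Proof.* Call $(x,y)$ *right-extreme* if no point $(x',y)$ of the same color has $x'\ge x+\lambda(y)$. Call it *top-extreme* if no point $(x,y')$ of the same color has $y'\ge y+\lambda(x)$. If a point were neither, the two witnesses would have the same color and satisfy $(x,y')\prec(x',y)$. So every point is extreme in at least one of the two senses.

The horizontal line at $y$ contains at most $\lambda(y)$ right-extreme points of each color. Likewise, the vertical line at $x$ contains at most $\lambda(x)$ top-extreme points of each color. Therefore
$$N^2\le\sum_\Lambda|\gamma(\Lambda)|\,2^{L-\ell(\Lambda)}.$$
Dividing by $2N\cdot2^L$ gives the claim. □

**Lemma 4.3.** *The vertices of $H$ can be arranged in fewer than $2N$ lists so that every line $\Lambda$ lies in an admissible set $Z_\Lambda$ with $\chi(H[Z_\Lambda])\le2^{\ell(\Lambda)+1}-1$.*

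*Proof.* Divide the $4^L$ numbers of tier $i$ into $2^i$ consecutive *blocks* of length $2^{2L-i}$. Let $\varphi(t)\in[0,1)$ be the offset of $t$ in its block, divided by the length of the block. Let $\varphi_r(t)=\lfloor2^r\varphi(t)\rfloor$, which records the first $r$ binary digits of $\varphi(t)$.

For a point $(x,y)$, put $\delta=\ell(y)-\ell(x)$, and define its *type* as
$$\big(\delta,\ \varphi_{L+\delta}(x),\ \varphi_{L-\delta}(y)\big).$$
There are at most $(2L-1)4^L<2N$ types. Each type forms one list, sorted by nondecreasing $\ell(x)$. As $\delta$ is constant on a list, the list is also sorted by $\ell(y)$. By symmetry, it suffices to treat a vertical line $\Lambda$, say at $x_0$. Let $g=\ell(x_0)$ and
$$Z_\Lambda=\{(x,y):\ \ell(x)\le g,\ \ \varphi_{L+\delta}(x)=\varphi_{L+\delta}(x_0)\text{ for }\delta=\ell(y)-\ell(x)\}.$$
This set contains $\Lambda$. Its second condition depends only on the type, and its first condition selects an initial segment of each list. So it is admissible.

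Color each point $(x,y)\in Z_\Lambda$ by the block that contains $x$. This uses at most $\sum_{i\le g}2^i=2^{g+1}-1$ colors. Suppose that $(x,y)\prec(x',y')$ are points of $Z_\Lambda$ with $x$ and $x'$ in the same block, of tier $i$. Put $j=\ell(y')$. Since $y>y'$, we have $\ell(y)\ge j$. Hence both $\varphi(x)$ and $\varphi(x')$ agree with $\varphi(x_0)$ in the first $L+j-i$ digits, and
$$|x'-x|<2^{2L-i}\cdot2^{-(L+j-i)}=2^{L-j}=\lambda(y').$$
This contradicts the definition of $\prec$, so the coloring is proper. □

*Proof of Theorem 4.2:* Use the lists of Lemma 4.3. Form $G$ by joining $V_u$ completely to $V_v$ for each edge $uv$ of $H$. This is an expansion of $H$, and it is again a comparability graph. Let $Z=Z_\Lambda$ for a uniformly random line $\Lambda$. By Lemmas 4.2 and 4.3, every coloring $\gamma$ of $H$ satisfies
$$\mathbf E\,\frac{|\gamma(Z)|}{\chi(H[Z])+1}\ge\mathbf E\,\frac{|\gamma(\Lambda)|}{2^{\ell(\Lambda)+1}}\ge\frac{L2^L}{4}.$$
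By Lemma 4.1, $G$ is $(L2^L/4)$-hard.

We have $m=N^2\le2^{6L}$ and $s+1\le2N$, so $\lg|V(G)|\le12(L2^L)^2$. Choose the largest $L$ with $12(L2^L)^2\le\lg n$. Increasing $L$ by one multiplies $L2^L$ by at most 4, and so $L2^L=\Omega(\sqrt{\log n})$. □

**General set functions** Corollary 2.1 does not extend to all sub-additive set functions that respect the ranking. Call $\Phi:2^V\to\mathbf R_{\ge0}$ *rank-monotone* if $\Phi(I)\le\Phi(J)$ whenever there is an injection $\sigma:I\to J$ with $\sigma(v)\le v$ for all $v\in I$. Call it *sub-additive* if $\Phi(I\cup J)\le\Phi(I)+\Phi(J)$ for all $I,J$.

**Proposition 4.1.** *For infinitely many $n$, there is a ranked perfect graph on $n$ vertices in which every coloring has approximation ratio $\Omega(\log n)$ for some rank-monotone sub-additive class cost $\Phi$.*

*Proof.* Take an array with rows $1,\dots,r$ and $K=2^r$ columns, and place $2^a$ vertices in each cell of row $a$. Rank the vertices by row. Join two vertices if they differ in both row and column. This is the complement of the line graph of a bipartite multigraph, so it is perfect. It has fewer than $2^{2r+1}$ vertices, and each independent set lies in one row or one column.

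Let $\Phi_1(I)$ be the maximum, over $a$, of the number of vertices of $I$ in rows $1,\dots,a$, divided by $K2^a$. Call a set a *piece* if, for some $a$, it avoids the rows before $a$ and has at most $K2^a$ vertices. Let $\Phi_2(I)$ be the least number of pieces that cover $I$. Both functions are rank-monotone and sub-additive. The coloring by columns has $\Phi_1$-cost less than 2, and the coloring by rows has $\Phi_2$-cost $r$.

Give each vertex of row $a$ mass $2^{-a}$, for a total mass of $Kr$. Consider any coloring. A class inside a row has $\Phi_1$-cost at least its mass divided by $K$. If such classes carry at least half of the mass, the ratio for $\Phi_1$ is at least $r/4$.

Otherwise, classes inside columns carry at least half of the mass. A piece inside a column has mass at most $\sum_{d\ge0}\min(1,K2^{-d})=r+2$. The ratio for $\Phi_2$ is then at least $K/(2r+4)\ge r/4$. □

**Graphs without large induced stars** All the graphs above contain large induced stars, and the next result shows that this is necessary for Theorems 4.1 and 4.2. *First-Fit* processes the vertices in the order $1,\dots,n$, and gives each the least color not used on an earlier neighbor.

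**Theorem 4.3.** *Let $d\ge1$. On a ranked graph with no induced $K_{1,d+1}$, the First-Fit coloring is ordinally $(d+1)$-robust. In particular, it is ordinally 3-robust on proper interval graphs and on line graphs.*

*Proof.* Let $S$ be $k$-colorable, and let $S'$ be the set of vertices with color at most $(d+1)k$. Every vertex has at most $dk$ neighbors in $S$. Fix $t$, and put
$$X=([t]\cap S)\setminus S',\qquad Y=([t]\cap S')\setminus S.$$
A vertex of $X$ has at least $(d+1)k$ earlier neighbors in $S'$, so at least $k$ of its neighbors lie in $Y$. Counting the edges between $X$ and $Y$ gives $k|X|\le dk|Y|$. Hence
$$|[t]\setminus S'|=|[t]\setminus S|+|X|-|Y|\le|[t]\setminus S|+(d-1)|Y|\le d\,|[t]\setminus S|,$$
and Lemma 2.2 applies with $R=d+1$. □

## 5 Conclusions

Replacing the weights by their ranking raises the best robust ratio from a constant to $\Theta(\sqrt{\log n})$, on comparability, perfect and general graphs alike. Three questions remain open.

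- Where between $\sqrt{\log n/\log\log n}$ and $\sqrt{\log n}$ is the right ratio for interval graphs?
- Is there always a coloring that is $O(\sqrt{\log n})$-approximate for all rank-monotone *submodular* class costs?
- Is the bound of Proposition 4.1 tight for rank-monotone sub-additive class costs?
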